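# Ghosts of bump attractors in extended stochastic neural fields: Sharp lifetimes and the noise-induced shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bump extinction in a $d$-dimensional lattice of coupled ring networks near the saddle-node bifurcation of bumps. The rings have cosine weights, start from a common bump, and receive independent cosine-correlated noise of amplitude $\epsilon\to0$. If the lattice is polynomially larger than its diffusion length, we prove that the ghost of the bump dies at an asymptotically deterministic time. At the bifurcation this time is a constant multiple of $\epsilon^{-4/5}|\log\epsilon|^{-2/5}$ for $d=1$, of $\epsilon^{-1}|\log\epsilon|^{-1/2}$ for $d=2$, and of $\epsilon^{-1}$ for $d\ge3$. For $d\le2$ the constant is set by the shortest time in which a forcing of prescribed energy can blow up a quadratic heat equation. Noise shifts the boundary between finite and infinite rescaled lifetimes, and we compute this shift, with its constant, in every dimension. It is proportional to the noise variance only for $d\ge3$. For $d\le2$, the rescaled lifetime grows at most logarithmically as the shifted bifurcation is approached, so the inverse square root law fails there.

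## 1. Introduction

Neural fields describe cortical tissue through the firing rates of spatially distributed populations. Their localized solutions (bumps) are a standard model of the persistent activity that underlies working memory [1, 16]. As the firing threshold $\theta$ rises through a critical value $\theta_c$, the stable bump meets an unstable one and disappears. Kilpatrick [15] derived formal amplitude equations near this saddle-node. Without noise, a *ghost* of the bump lingers for a time of order $(\theta-\theta_c)^{-1/2}$. With noise, its lifetime is a first passage time. By analogy with Turing bifurcations [13], he expected noise to move the bifurcation itself, and left this question open.

In a single ring such a shift is hard to see. The scalar amplitude equation has a random lifetime of order $\epsilon^{-2/3}$ at the bifurcation, which is blurred over a window of width $\epsilon^{4/3}\gg\epsilon^2$ [8, 11]. In this work we show that the question has a sharp answer when the bump is held by many coupled rings, as in a sheet of cortical columns. Related multilayer models are studied in [3].

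We place the ring model used for the stochastic simulations in [15] at each site $j$ of $(\mathbb Z/N\mathbb Z)^d$, and call the sites *columns*:

$$
du_j(\varphi,t)=\Big[-u_j+\sum_kJ_{j-k}\int_{-\pi}^{\pi}\cos(\varphi-\varphi')\,f\big(u_k(\varphi',t)-\theta\big)\,d\varphi'\Big]dt+\epsilon\,dW_j(\varphi,t). \tag{1.1}
$$

Here $W_j=\mathrm{Re}(B_je^{-i\varphi})$, and the $B_j$ are independent planar Brownian motions. Writing $u_j=\mathrm{Re}(z_je^{-i\varphi})$ reduces (1.1) exactly to

$$
dz=[-z+J*G(z)]\,dt+\epsilon\,dB,\qquad G(z)=g(|z|,\theta)\frac z{|z|}, \tag{1.2}
$$

where $g(R,\theta)=\int_{-\pi}^\pi\cos\varphi\,f(R\cos\varphi-\theta)\,d\varphi$ and $G(0)=0$. Thus $|z_j|$ is the height of the bump in column $j$. We make two standing assumptions.

**(J)** The coupling $J\ge0$ is even and finitely supported, with $\sum J_k=1$. It is positive at $0$ and at the unit vectors, and $\sum_kJ_kk_ik_l=2D\delta_{il}$.

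**(F)** The firing rate $f$ is bounded and nondecreasing. The function $g$ is continuous for $\theta$ near $\theta_c$, and is $C^3$ near a point $(R_c,\theta_c)$ with $g(R_c,\theta_c)=R_c>0$. For all other $R>0$ we have $g(R,\theta_c)<R$. At $(R_c,\theta_c)$,
$$q=-\tfrac12\partial_R^2g>0,\qquad b=-\partial_\theta g>0.$$

Then $g$ is bounded, nonnegative and nondecreasing in $R$, and (1.2) has a unique strong solution [24]. The Heaviside rate has $g=2\sqrt{(1-\theta^2/R^2)_+}$. It satisfies (F) with $\theta_c=1$ and $R_c=q=b=\sqrt2$.

Define the time scale $n=n(\epsilon)\to\infty$ by

$$
q^2\epsilon^2n^{3-d/2}\log n=D^{d/2}\quad(d=1,2),\qquad q\epsilon n=1\quad(d\ge3). \tag{1.3}
$$

All columns start from the same real value $z(0)$. We let $\epsilon\to0$ with

$$
qbn^2(\theta-\theta_c)\to\mu,\qquad qn\big(R_c-z(0)\big)\to v_0,\qquad\frac{\log N}{\log n}\to\gamma\in(\tfrac12,\infty], \tag{1.4}
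$$

where $\mu,v_0\in\mathbb R$. The critical bump has $v_0=0$. For $\mu<0$ the stable bump has $v_0=-\sqrt{-\mu}$. There is no upper bound on $N$.

For $d\le2$, the limit is described by the forced amplitude equation

$$
\partial_tV=\Delta V+V^2+\nu+h\quad\text{on }\mathbb R^d,\qquad V(0,\cdot)=v_0. \tag{1.5}
$$

Let $t_*(h)$ be its blow-up time (section 2.1). We call $\frac12\iint h^2\,dx\,dt$ the *energy* of $h$, and set

$$
\tau_*(\nu,v_0,E)=\inf\{t_*(h):\ h\text{ has energy at most }E\}\in(0,\infty]. \tag{1.6}
$$

For $d\ge3$, let $\tau_*$ be the blow-up time of $V'=V^2+\nu$, $V(0)=v_0$. The parameters for (1.2) are $E=d(\min\{\gamma,1\}-\frac12)$ and $\nu=\mu+c_d$, where

$$
c_1=0,\qquad c_2=\frac1{8\pi},\qquad c_d=\frac1{2(2\pi)^d}\int_{[-\pi,\pi]^d}\frac{dk}{1-\hat J(k)}\quad(d\ge3),
$$

and $\hat J(k)=\sum_jJ_je^{ik\cdot j}$.

**Theorem 1.1.** *Assume (J), (F) and (1.4). The following limits hold in probability.*

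*(i) If $\tau<\tau_*$, then*
$$\sup_{|j|\le n}\ \sup_{t\le\tau n}|z_j(t)-R_c|\to0.$$

*(ii) If $\tau_*<\tau'<\tau''<\infty$, then*
$$\sup_{|j|\le n}\ \sup_{\tau'n\le t\le\tau''n}|z_j(t)|\to0.$$

*In particular, the lifetime $T=\inf\{t:|z_0(t)|\le R_c/2\}$ satisfies $T/n\to\tau_*$.*

To locate the shifted bifurcation, let $Q$ be the positive radial decaying solution of $\Delta Q-Q+Q^2=0$ on $\mathbb R^d$.

**Theorem 1.2.** *Let $d\le2$, $E>0$, and*
$$\nu_*=-\frac14\Big(\frac{3E}{\int Q^3}\Big)^{4/(6-d)}.$$

*(a) If $\nu<\nu_*$ and $v_0\le-\sqrt{-\nu}$, then $\tau_*=\infty$.*

*(b) If $\nu>\nu_*$, then $\tau_*\le C\big(1+\log_+\frac1{\nu-\nu_*}\big)$, with $C=C(d,E)$.*

*(c) We have $\tau_*(0,0,E)=\kappa_dE^{-2/(6-d)}$ with $0<\kappa_d<\infty$. Also $\sqrt\nu\,\tau_*(\nu,0,E)\to\pi/2$ as $\nu\to\infty$.*

**Corollary 1.3.** *Assume (J), (F) and $\gamma\ge1$, and set*

$$
\delta_1=\frac1{4qb}\Big(\frac{q^2\epsilon^2|\log\epsilon|}{6\sqrt D}\Big)^{4/5},\qquad
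\delta_2=\frac q{bD}\Big(\frac1{8\pi}+\frac3{4\int Q^3}\Big)\epsilon^2|\log\epsilon|,\qquad
\delta_d=\frac{qc_d}b\,\epsilon^2\quad(d\ge3).
$$

*Let $\theta=\theta_c-s\delta_d$ with $s$ fixed. Start from the stable bump if $s>0$, and from the critical bump otherwise. Then $T/n$ converges in probability to a finite positive constant if $s<1$, and to infinity if $s>1$.*

The corollary follows by substituting $\mu=\nu_*-c_d$ into (1.3) and (1.4), with $\nu_*=0$ for $d\ge3$. For $d=1$ we use $Q=\frac32\,\mathrm{sech}^2(x/2)$ and $\int Q^3=36/5$.

The mechanism for $d\le2$ is as follows. Over a time $n$, columns act coherently in blocks of side $\sqrt n$. Once a block collapses, extinction spreads at a speed of order one. The origin is therefore exposed to about $n^E$ blocks, and it dies with the one that receives the most damaging noise. In the plane, short-wavelength fluctuations add the drift $c_2$ at the same order.

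Several ingredients have precedents. The droplet $Q$ comes from the physics of nucleation near a spinodal [23, 21]. Counting nucleation sites within the range of influence is the basis of nucleation-and-growth theory [5]. On bounded domains, large deviations are known for neural fields [17], and small-noise explosion times for heat equations [9]. Hairer and Weber [10] showed that a renormalization constant survives in the rate function of the Allen–Cahn equation on a fixed torus when it balances the noise strength. The constant $c_2$ has the same origin. Here the domain grows as the noise vanishes, the barrier may be absent, and the solution must be followed past blow-up of its amplitude equation. We know of no earlier sharp lifetime in this regime.

We analyze (1.5) in section 2 and the stochastic system in section 3. Constants $c,C>0$ may change from line to line, and $\mathbb B(x,r)$ denotes a ball.

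## 2. Bottlenecks in the forced amplitude equation

Throughout this section $d\le2$.

### 2.1. Existence and blow-up

Let $p_t$ be the kernel of $e^{t\Delta}$, and put $\mathcal IF(t)=\int_0^te^{(t-s)\Delta}F(s)\,ds$. On $(0,\tau)\times\mathbb R^d$ we have $p\in L^1\cap L^{3/2}$, so Young's inequality gives

$$
\|\mathcal Ih\|_6\le C\|h\|_2,\qquad\|\mathcal IF\|_\infty\le C\|F\|_r\quad(3\le r\le\infty). \tag{2.1}
$$

The constants tend to zero with $\tau$. By a solution of (1.5) we mean $V=\mathcal Ih+\phi$, where $\phi=\phi[h]$ is bounded and continuous and

$$
\phi=v_0+\mathcal I\big[\nu+(\mathcal Ih+\phi)^2\big]. \tag{2.2}
$$

The contraction principle and (2.1) give a unique solution on a maximal interval $[0,t_*(h))$. It depends continuously on $h\in L^2$, uniformly on compact subintervals. Within a fixed horizon, it can be continued for a time that depends only on its current supremum norm and on $\|h\|_2$. In particular $\tau_*>0$. Since $\phi\ge v_0-|\nu|t$, a finite $t_*$ means that $\sup_x\phi\to+\infty$.

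We first show that a narrow peak spreads into a wide one. This is the mechanism of the Fujita–Hayakawa theorem [7, 12].

**Lemma 2.1.** *Given $c,r_0,M>0$, there is $t_M$ with the following property. Fix $C_2\ge0$ and put*
$$
u_1=e^{t\Delta}\big(\tfrac K2\mathbf 1_{\mathbb B(0,r_0K^{-1/2})}\big)-C_2,\qquad\underline w=u_1+c\,\mathcal I[(u_1)_+^2],\qquad a_1=M^2K/t_M .
$$
*For all large $K$, we have $\underline w(t_M/K,\cdot)\ge2a_1$ on $\mathbb B(0,Ma_1^{-1/2})$.*

*Proof.* As $K\to\infty$, the function $K^{-1}\underline w(t/K,x/\sqrt K)$ converges uniformly on bounded time intervals to $U=U_1+c\,\mathcal I[U_1^2]$. Here $U_1=e^{t\Delta}(\frac12\mathbf 1_{\mathbb B(0,r_0)})$.

For $s\ge1$ we have $U_1(s)\ge c'p_{s/2}$, and $p_{s/2}^2=(4\pi s)^{-d/2}p_{s/4}$. Hence, for $|x|\le\sqrt t$,
$$
tU(t,x)\ge c''t\int_1^ts^{-d/2}p_{t-3s/4}(x)\,ds\ge c'''t^{1-d/2}\int_1^ts^{-d/2}\,ds .
$$
The right side diverges because $d\le2$. Choose $t_M$ so that it exceeds $3M^2$. ∎

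**Lemma 2.2.** *Fix $\tau$ and $E$. There are $r_0,C,K_0>0$ such that the following holds for $K\ge K_0$. Suppose $h$ has energy at most $E$, and $\sup_x\phi[h]$ first equals $K$ at a time $t_K\le\tau$. Then $\phi(t_K,\cdot)\ge\frac34K$ on some ball $\mathbb B(x_0,r_0K^{-1/2})$, and*
$$t_*(h)\le t_K+C/K.$$

*Proof.* Let $\delta=1/(64K)$. Over an interval of length at most $\delta$ ending at $t_K$, the Duhamel term in (2.2) has size at most $2K^2\delta+C\le K/16$. So $t_K>\delta$, and $\phi(t_K)$ is within $K/16$ of $e^{\delta\Delta}\phi(t_K-\delta)$. The latter function has gradient at most $CK^{3/2}$. Choosing $x_0$ with $\phi(t_K,x_0)\ge\frac{15}{16}K$ proves the first claim.

By (2.1), $\Xi=\mathcal I[|\nu|+(\mathcal Ih)^2]$ is bounded on $[0,\tau+1]$ by a constant $C_1$. The function $w=\phi+\Xi-C_1$ satisfies $-C_2\le w\le\phi$ for a constant $C_2$, and
$$(\partial_t-\Delta)w\ge\tfrac12\phi^2\ge\tfrac12w_+^2 .$$
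Two applications of Duhamel's formula show that $w$ dominates the function $\underline w$ of Lemma 2.1, started at $(t_K,x_0)$. Unless blow-up has already occurred, $w\ge a_1$ on $\mathbb B(x_0,Ma_1^{-1/2})$ at time $t_1=t_K+t_M/K$.

Following Kaplan [14], put $s_1=M^2/a_1$ and $k(s)=\big(e^{(s_1-s)\Delta}w(t_1+s)\big)(x_0)$. Jensen's inequality gives $k'\ge\frac12k_+^2$. For large $K$ we have $k(0)\ge\kappa a_1/2$, where $\kappa=\int_{\mathbb B(0,1)}p_1$. So $k$ cannot stay finite beyond $s=4/(\kappa a_1)$. This is less than $s_1$ if $M^2>4/\kappa$. ∎

### 2.2. The shifted saddle-node

For $a>0$ set
$$
\|w\|_a^2=\int|\nabla w|^2+2aw^2,\qquad\mathcal E_a(w)=\tfrac12\|w\|_a^2-\tfrac13\int w^3 .
$$
The function $Q_a(x)=2aQ(\sqrt{2a}\,x)$ minimizes $\|w\|_a/\|w\|_3$ over $H^1\setminus\{0\}$ [25, 18]. It satisfies $\|Q_a\|_a^2=\int Q_a^3=6\mathcal H(a)$, where
$$\mathcal H(a)=\mathcal E_a(Q_a)=\tfrac16(2a)^{3-d/2}\int Q^3 .$$
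Consequently,

$$
\|w\|_a^2=6\mathcal H(a)\quad\Longrightarrow\quad\mathcal E_a(w)\ge\mathcal H(a). \tag{2.3}
$$

The definition of $\nu_*$ says that $2\mathcal H(\sqrt{-\nu_*})=E$.

*Proof of Theorem 1.2(a).* We use a potential well argument [22]. Write $\nu=-a^2$, so that $E<2\mathcal H(a)$. Let $\beta'=\beta^2+\nu$ with $\beta(0)=v_0$. Then $\beta\le-a$ and $\beta'\ge0$. Given $h$ of energy at most $E$, the function $w=V-\beta$ solves
$$\partial_tw=\Delta w+2\beta w+w^2+h,\qquad w(0)=0.$$

On compact subintervals of $[0,t_*)$, the function $\phi-\beta$ solves a linear heat equation with bounded potential and source $2\phi\,\mathcal Ih+(\mathcal Ih)^2\in L^2$. Hence $w$, $\partial_tw$ and $\Delta w$ lie in $L^2$, and
$$
\frac d{dt}\mathcal E_{-\beta(t)}(w)=\int(h-\partial_tw)\,\partial_tw-\beta'\int w^2\le\frac14\int h^2 .
$$
Thus $\mathcal E_a(w)\le\mathcal E_{-\beta}(w)\le E/2<\mathcal H(a)$. By (2.3) and continuity, $\|w\|_a^2<6\mathcal H(a)$ for all $t<t_*$. The embedding $H^1\subset L^6$ and (2.1) now bound $\phi$ on bounded time intervals. So $t_*=\infty$. ∎

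*Proof of Theorem 1.2(b).* Let $\eta=\min\{\nu-\nu_*,|\nu_*|\}$ and $a^2=|\nu_*|-\eta/2$. Then $\nu+a^2\ge\eta/2$ and $E-2\mathcal H(a)\ge c\eta$. With no forcing, $V\ge-a$ after a time at most
$$\int_a^\infty\frac{ds}{s^2-a^2+\eta/2}\le C(1+|\log\eta|).$$
From then on we compare $V$ with the solution for $\nu=-a^2$ started at $-a$, and rescale to $a=\frac12$. It suffices to find, for small $\delta$, a bounded $h$ of energy $2\mathcal H(\frac12)+O(\delta^2)$ for which

$$
\partial_tw=\Delta w-w+w^2+h,\qquad w(0)=0, \tag{2.4}
$$

blows up by time $C|\log\delta|$. We then take $\delta$ to be a small multiple of $\eta$.

Let $(\lambda,\psi)$ be the principal eigenpair of $\Delta-1+2Q$, with $\psi>0$ and $\max\psi=1$. This operator maps $Q$ to $Q^2$, so $\lambda>0$. Thus $\psi$ decays faster than $Q$, and $\psi\le CQ$.

Let $w_\delta$ be the unforced solution started at $Q-\delta\psi$. For small $\delta$ this is a nonnegative supersolution, so $w_\delta$ decreases to a steady state $0\le w_\infty<Q$. The steady equations give $\int Qw_\infty(Q-w_\infty)=0$, whence $w_\infty=0$. The convergence is uniform, and therefore eventually exponential in $L^2$.

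Fix a small $\delta_0\le\lambda/2$. The function $Q-\delta e^{\lambda t/2}\psi$ is a supersolution until $\delta e^{\lambda t/2}=\delta_0$. After that time we compare $w_\delta$ with $w_{\delta_0}$. Parabolic smoothing then gives $\|w_\delta(t_1)\|_{H^2}\le\delta$ at some time $t_1\le C|\log\delta|$.

We now prescribe a path, using the time reversal construction of [6], and define $h$ by (2.4):

1. Go linearly from $0$ to $w_\delta(t_1)$ in unit time.
2. Follow $w_\delta$ backward to $Q-\delta\psi$.
3. Go linearly to $Q+\delta\psi$ in unit time.

Steps 1 and 3 have energy $O(\delta^2)$. In step 2 we have $h=2\partial_tw$, with energy
$$2\big[\mathcal E_{1/2}(Q-\delta\psi)-\mathcal E_{1/2}(w_\delta(t_1))\big]=2\mathcal H(\tfrac12)+O(\delta^2).$$
Afterwards set $h=0$. The mean $k=\int\psi(w-Q)/\int\psi$ starts at $c\delta$ and obeys $k'\ge\lambda k+k^2$. This forces blow-up within a further time $C|\log\delta|$. ∎

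*Proof of Theorem 1.2(c).* The rescaling $V\mapsto\lambda V(\lambda t,\sqrt\lambda\,x)$, for any $\lambda>0$, gives
$$\tau_*(\lambda^2\nu,\lambda v_0,\lambda^{3-d/2}E)=\tau_*(\nu,v_0,E)/\lambda .$$
The first claim follows, with $\kappa_d=\tau_*(0,0,1)$ finite by (b). The second reduces to $\tau_*(1,0,E')\to\pi/2$ as $E'\to0$. This holds by continuous dependence, because the unforced solution is $\tan t$. ∎

## 3. Coupled stochastic rings near the bifurcation

We divide time by $n$ and put $x=\varsigma j$, where $\varsigma=(Dn)^{-1/2}$. Grid functions are extended as constants on cells, and functions on the torus are extended periodically. We work up to a fixed horizon $\tau$ and write
$$\ell=\log n,\qquad\rho=\ell^{-8}.$$
An event holds *with high probability* (w.h.p.) if its probability tends to one. We take $d\le2$ until section 3.5.

### 3.1. Averaged amplitude equation

Let $\mathcal L_n=n(J*{}-\mathrm{Id})$. Denote its semigroup by $P_t$, its Duhamel operator by $\mathcal I_n$, and its heat kernel on the infinite grid by $p^n_t$. Standard random walk estimates and the local central limit theorem [19, Ch. 2] give, for $t\le2\tau$,

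$$
p^n_t\le C\min\{t^{-1},n\}^{d/2},\qquad\int e^{|x|}p^n_t\le C,\qquad\sup_x\,t^{d/2}|p^n_t-p_t|\to0\ \text{ as }nt\to\infty. \tag{3.1}
$$

The torus has side $N\varsigma\ge n^c$, so periodization changes the kernel by less than any power of $n$.

By (3.1), the kernels $p^n$, $J*p^n$ and $\mathbf 1_{t>\rho}\,p^n$ all converge to $p$ in $L^1\cap L^{3/2}$. Translations are continuous in these spaces. So the corresponding grid convolutions differ from $\mathcal I$ by $o(1)$ in the operator norms of (2.1). We denote the last of the three by $\bar{\mathcal I}_n$.

As in [4], we subtract the linear response to the noise. In the original time, let
$$d\zeta=(J*\zeta-\zeta)\,dt+\epsilon\,dB,\qquad\zeta(0)=0.$$
Then $y=z-\zeta$ is continuously differentiable, and

$$
\dot y=-y+J*\big(G(y+\zeta)-\zeta\big). \tag{3.2}
$$

In the slow variables put
$$\mathbf Z=-qn\zeta,\qquad\Phi=qn(R_c-y),\qquad Z=\mathrm{Re}\,\mathbf Z,\qquad\phi_n=\mathrm{Re}\,\Phi .$$
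Then $Z=\sigma\mathcal I_n\xi$, where $\xi$ is space-time white noise on the grid. By (1.3),
$$\sigma^2=q^2\epsilon^2n^3\varsigma^d=1/\ell .$$

Split $Z=\bar Z+Y$, where $\bar Z=\sigma\bar{\mathcal I}_n\xi$. For $t\ge\rho$ we have $\bar Z(t)=P_\rho Z(t-\rho)$, and $Y(t)$ is independent of the history $\mathcal F_{t-\rho}$. From (3.1),

$$
\mathrm{Var}\,Z\le C,\qquad\mathrm{Var}\,\bar Z\le\frac{C\log\ell}\ell,\qquad\mathrm{Var}\,Y(t)=\sigma^2\int_0^\rho p^n_{2s}(0)\,ds+o(1)\to c_d. \tag{3.3}
$$

For $d=2$ the last limit uses $p_{2s}(0)=1/(8\pi s)$ and $\log(n\rho)\sim\ell$.

Let $\mathcal R$ be the set of columns with $|j|_\infty\le n\ell$. The Gaussian field $\mathbf Z$ has bounded variance, and $\mathbb E|\mathbf Z(t,x)-\mathbf Z(s,x)|^2\le n^C|t-s|$. Take a union bound on a polynomially fine time grid, and apply Kolmogorov's criterion between grid times. This gives

$$
|\mathbf Z|<\ell\quad\text{on }[0,\tau]\times\mathcal R,\quad\text{w.h.p.} \tag{3.4}
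$$

Through section 3.2 we assume $N\le\lceil n\ell\rceil$, so that $\mathcal R$ is the whole torus. Let $S_K$ be the first time at which $\max|\Phi|=K$ or $\max|\mathbf Z|=\ell$, capped at $\tau$. By (F),
$$
G(z)-z=-b(\theta-\theta_c)-q(R_c-\mathrm{Re}\,z)^2+O\big(n^{-3}+|z-R_c|^3\big).
$$
So, for $t\le S_K$,

$$
\partial_t\Phi=\mathcal L_n\Phi+J*\big[\mu+(Z+\phi_n)^2\big]+o(1). \tag{3.5}
$$

In particular $\mathrm{Im}\,\Phi=o(1)$, and $\phi_n\ge-C$ with $C$ independent of $K$.

**Lemma 3.1.** *Fix $K$. With high probability, uniformly in $x$ and $t\le S_K$,*

$$
\phi_n=v_0+\mathcal I_nJ*\big[\nu+(\bar Z+\phi_n)^2\big]+o(1). \tag{3.6}
$$

*Proof.* Times $s<\rho$ contribute $O(\rho\ell^2)$. For $\rho\le s\le S_K$, put $X(s)=P_\rho(Z+\phi_n)(s-\rho)$. By (3.5), $\bar Z+\phi_n=X+O(\rho\ell^2)$. Since $|X|,|Y|\le2\ell$,
$$
(Z+\phi_n)^2-(\bar Z+\phi_n)^2=Y^2+2XY+O(\rho\ell^3).
$$

Let $\hat Y=Y\mathbf 1_{|Y|\le2\ell}$ and $\hat X(s)=X(s)\mathbf 1_{s-\rho\le S_K}$. Define
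$$\Theta=\hat Y^2-\mathbb E\hat Y^2+2\hat X\hat Y\quad\text{for }s\ge\rho,$$
and $\Theta=0$ before. By (3.3), $\mathbb E\hat Y^2\to c_d$. It remains to show that $\mathcal I_nJ*\Theta$ is uniformly small.

Fix $(t,x)$ and let $H(s)=\mathbf 1_{s\le t}\,(P_{t-s}J*\Theta(s))(x)$. Then $H$ is adapted, $|H|\le C\ell^2$, and $\mathbb E[H(s)\mid\mathcal F_{s-\rho}]=0$. For each $r\in[0,\rho)$, the terms $H(r+k\rho)$ are martingale differences. The inequalities of Jensen and Azuma–Hoeffding give
$$
\mathbb E\exp\Big(\lambda\int H\Big)\le\frac1\rho\int_0^\rho\mathbb E\exp\Big(\lambda\rho\sum_kH(r+k\rho)\Big)dr\le e^{C\lambda^2\rho\ell^4}.
$$
Hence $\mathbb P(|\int H|>1/\ell)\le2e^{-c\ell^2}$. The function $\mathcal I_nJ*\Theta$ is $Cn\ell^2$-Lipschitz in time, so a union bound over $n^C$ points finishes the proof. ∎

### 3.2. Extreme fluctuations of the noise

We use three Gaussian inequalities [2, 20]. Let $\mathcal A$ be a set of noise realizations with $\mathbb P(\mathcal A)\ge\frac12$.

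- **Isoperimetry.** With probability at least $1-e^{-r^2/2}$, we have $\xi-k\in\mathcal A$ for some $k$ with $\|k\|_2\le r$.
- **Shifts.** If $\mathcal A=-\mathcal A$, then $\mathbb P(\xi-k\in\mathcal A)\ge\frac12e^{-\|k\|_2^2/2}$ for each $k\in L^2$.
- **Concentration.** If a seminorm $\Sigma$ of the noise satisfies $\Sigma(k)\le L\|k\|_2$, then $\mathbb P(\Sigma>\mathbb E\Sigma+r)\le e^{-r^2/(2L^2)}$.

The use of the first two to obtain large deviations follows Ledoux [20].

Write $\|\cdot\|_{x_0}$ for the norm of $L^6((0,\tau)\times\mathbb B(x_0,\ell))$. We say that the noise *realizes* a grid function $h$ at $x_0$ if
$$\|\bar Z-\bar{\mathcal I}_nh(\cdot,\cdot-x_0)\|_{x_0}\le2\ell^{-1/10}.$$
Fix a set of $O((N\varsigma)^d)=n^{E+o(1)}$ grid points that comes within distance $1$ of every point of the torus. We call it the *net*.

**Lemma 3.2.** *(a) There are $E_n\to E$ such that, w.h.p., at every point of the net the noise realizes some function of energy at most $E_n$.*

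*(b) Let $h$ have energy less than $E$, and let $h_n$ be its cell average restricted to $\mathbb B(0,\ell)$. With high probability, every column lies within $Cn/\ell$ columns of a point where the noise realizes $h_n$.*

*Proof.* Let $\bar Z_{x_0}=\sigma\bar{\mathcal I}_n(\mathbf 1_{\mathbb B(x_0,2\ell)}\xi)$. By (3.1), $\bar Z-\bar Z_{x_0}$ has variance at most $C\rho^{-1}e^{-\ell}=C\ell^8/n$ on $\mathbb B(x_0,\ell)$. Gaussian moment bounds and Markov's inequality then give $\|\bar Z-\bar Z_{x_0}\|_{x_0}\le\ell^{-1/10}$ at all grid points, w.h.p.

The bound on $\mathrm{Var}\,\bar Z$ in (3.3) also holds for $\bar Z_{x_0}$, so
$$\mathbb E\|\bar Z_{x_0}\|_{x_0}^6\le C\ell^{d-3}\log^3\ell .$$
The symmetric set $\mathcal A=\{\|\bar Z_{x_0}\|_{x_0}\le\ell^{-1/10}\}$ therefore has probability at least $\frac12$.

For (a), apply isoperimetry with $r^2=2E_n\ell$ and $h=\sigma k$. The failure probability at one point is at most $n^{-E_n}$. A union bound over the net succeeds if $E_n\downarrow E$ slowly enough.

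For (b), the shift inequality gives success probability at least $\frac12n^{-\|h\|_2^2/2}$ at each point. These events are independent when the balls $\mathbb B(x_0,2\ell)$ are disjoint. A cube of side $\min\{N,n/\ell\}$ columns contains $n^{E-o(1)}$ such balls. It has no success with probability at most $\exp(-n^c)$, and $O(\ell^{2d})$ cubes cover the torus. ∎

**Lemma 3.3.** *Along a sequence $n\to\infty$, fix samples that satisfy (3.6). Suppose their noise realizes $h_n$ at $x_n$, that $h_n\rightharpoonup h$ in $L^2$, and that $S_K\to S$. Then $t_*(h)>S$, and for every $R$,*
$$\sup_{t\le S_K,\ |x|\le R}|\phi_n(t,x_n+x)-\phi[h](t,x)|\to0 .$$

*Proof.* Translate $x_n$ to $0$. The operator $\mathcal I:L^2\to L^6_{\rm loc}$ is compact, as one sees by approximating $p$ in $L^{3/2}$ by test functions. So $\mathbf 1_{\mathbb B(0,\ell)}\bar Z$ is bounded in $L^6$ and converges to $\mathcal Ih$ in $L^6_{\rm loc}$. Put
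$$F_n=\mathbf 1_{t\le S_K}\mathbf 1_{\mathbb B(0,\ell)}\big[\nu+(\bar Z+\phi_n)^2\big].$$

Outside $\mathbb B(0,\ell)$ the integrand in (3.6) is $O(\ell^2)$. By (3.1) it contributes $o(1)$ on $\mathbb B(0,\ell/2)$. Thus $\phi_n=v_0+\mathcal IF_n+o(1)$ there, for $t\le S_K$.

The $F_n$ are bounded in $L^3+L^\infty$, so the functions $v_0+\mathcal IF_n$ are bounded and equicontinuous. Let $\phi$ be a locally uniform subsequential limit. Then $F_n\to\mathbf 1_{t\le S}[\nu+(\mathcal Ih+\phi)^2]$ in $L^3_{\rm loc}$. Since $p\in L^1\cap L^{3/2}$, we may pass to the limit. Hence $\phi$ is a bounded solution of (2.2) on $[0,S]$, and uniqueness identifies it. ∎

### 3.3. Survival in the bottleneck

We now allow any $N$ satisfying (1.4).

**Proposition 3.4.** *Theorem 1.1(i) holds. Suppose also that $\tau_*<\infty$. Then for every large $K$ there is $t_K<\tau_*$ with the following property. With high probability, each column $|j|\le n$ lies within $Cn/\ell$ columns of a ball of radius $r_0K^{-1/2}$ on which*
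$$qn\big(R_c-|y(t_K)|\big)\ge\tfrac23K .$$

*Proof.* First let $N\le\lceil n\ell\rceil$, and fix $\tau<\tau_*$. By Lemma 2.2 there is a large $K'$ such that $\phi[h]<K'-1$ on $[0,\tau]$ for every $h$ of energy at most $E$.

We claim that $S_{K'}=\tau$ w.h.p. Otherwise, along a subsequence, there are samples with $S_{K'}<\tau$ that satisfy (3.4), (3.6) and Lemma 3.2(a). At time $S_{K'}$ they have $\phi_n=K'-o(1)$ within distance $1$ of a net point. A weak limit $h$ of the functions realized there has energy at most $E$. By Lemma 3.3, $\phi[h]$ reaches $K'$ by time $\tau$, a contradiction. Hence $|z-R_c|\le2\ell/(qn)$ up to time $\tau$, w.h.p.

Now let $\tau_*<\infty$. A solution with forcing of energy at most $E$ needs a time at least $\eta_K>0$ to pass from level $2K$ to blow-up. Choose such an $h$ with $t_*(h)<\tau_*+\eta_K$. Then $\phi[h]$ reaches $2K$ before $\tau_*$.

Multiply $h$ by a factor slightly below one. Its energy is now less than $E$, and $\phi[h]$ first reaches $K$ at a time $t_K<\tau_*$. Take $\tau\in(t_K,\tau_*)$ in the claim above. Lemmas 3.2(b) and 3.3 transfer the ball of Lemma 2.2 to $\phi_n$. Since $\Phi$ is bounded, $qn(R_c-|y|)=\phi_n+o(1)$, and the second assertion follows.

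Finally, let $N>\lceil n\ell\rceil$. Let $z'$ solve (1.2) on the torus of side $\lceil n\ell\rceil$, using the same $B_j$ as $z$ on a cube of that side centered at the origin. Since $G$ is bounded, $|z-z'|\le C$ on the cube. While $z'$ is close to $R_c$,
$$|G(z)-G(z')|\le C|z-z'|\quad\text{for every }z.$$
At interior columns, in the original time, this gives
$$|z_j-z_j'|(t)\le C\int_0^t(J*|z-z'|)_j\,ds.$$
Iterate $k=\lfloor cn\ell\rfloor$ times. On the cube of half the side, for $t\le\tau n$, we obtain
$$|z-z'|\le C(C\tau n)^k/k!\le e^{-n}.$$
By (3.4), the same argument applies to the linear fields $\zeta$ and $\zeta'$. Both assertions therefore pass from $z'$ to $z$. ∎

### 3.4. Spread of extinction

The expansion (3.5) fails during collapse, and (1.2) does not preserve order. However, the modulus $|y|$ satisfies a one-sided inequality that does preserve order, at all amplitudes. Fix $r\in(0,R_c)$, and take the horizon to be $\tau''$.

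**Lemma 3.5.** *There are constants $c,C_1,C_2>0$ such that, w.h.p., the following holds. Let $\omega=qn(R_c-|y|)$ and $A=qn(R_c-r)-C_1$. There is a function $w\ge-C_2$, with $\omega-C_1\le w\le\omega$ on $\mathcal R$, whose one-sided time derivatives satisfy*

$$
\partial_tw\ge n(J*\hat w-w)+c\,\mathbf 1_{\mathcal R}\,\hat w_+^2,\qquad\hat w=\min\{w,A\}. \tag{3.7}
$$

*Proof.* Put $\hat v=\min\{R_c-|y|,R_c-r\}$. We first show that, for all $y,\zeta\in\mathbb C$ and all $\theta$ near $\theta_c$,

$$
R_c-|G(y+\zeta)-\zeta|\ \ge\ \hat v+c\hat v_+^2-C|\zeta|^2-C|\theta-\theta_c|. \tag{3.8}
$$

Fix a small $\zeta_0\le r/4$. If $|\zeta|\ge\zeta_0$, then (3.8) holds for large $C$, because $G$ is bounded. So let $|\zeta|<\zeta_0$ and $z=y+\zeta$.

If $|y|\le r$, then $|G(z)-\zeta|\le g(r+\zeta_0,\theta)+\zeta_0\le r-c'$. This gives (3.8) for small $c$.

If $|y|>r$, put $\Gamma=|z|-g(|z|,\theta)$. Assumption (F) gives
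$$\Gamma\ge c'(R_c-|z|)_+^2-C|\theta-\theta_c| .$$
When $\Gamma>|y|$, we have $g(|z|,\theta)<|\zeta|$. Then $|G(z)-\zeta|\le r/2$, which again suffices. When $\Gamma\le|y|$, use
$$G(z)-\zeta=y-\Gamma\frac z{|z|},\qquad\Big|\frac z{|z|}-\frac y{|y|}\Big|\le\frac{2|\zeta|}{|y|}\le\frac12 .$$
These give $|G(z)-\zeta|\le|y|-\Gamma+\frac12|\Gamma|$. Since $(R_c-|z|)_+^2\ge\frac12\hat v_+^2-|\zeta|^2$, we obtain (3.8).

Let $\hat\omega=qn\hat v$. From (3.2), (3.8) and $J_0>0$,
$$
\partial_t\omega\ge n(J*\hat\omega-\omega)+c\hat\omega_+^2-C_0J*(1+|\mathbf Z|^2).
$$
We remove the last term using $\Xi=C_0\,\mathcal I_nJ*(1+|\mathbf Z|^2)\ge0$.

For fixed $(t,x)$, the quantity $\Sigma=(\mathcal I_nJ*|\mathbf Z|^2)^{1/2}$ is a seminorm of the noise with bounded mean. By the grid version of (2.1), it satisfies $\Sigma(k)\le C\sigma\|k\|_2$. Concentration gives $\mathbb P(\Sigma>C+\lambda)\le n^{-c\lambda^2}$. Take a union bound over $\mathcal R$ and over times spaced by $1/n$, and use $\partial_t\Xi\ge-n\Xi$ in between. This shows that $\Xi\le C_1$ on $\mathcal R$, w.h.p.

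Set $w=\omega+\Xi-C_1$. Then $\hat\omega+\Xi-C_1\ge\hat w$ everywhere, and $\hat\omega\ge\hat w$ on $\mathcal R$. This proves (3.7). Its right side is Lipschitz and nondecreasing in the values at other columns, so the comparison principle applies. Comparison with a constant gives $w\ge-C_2$. ∎

A single subsolution now describes both the local collapse and the front that follows it.

**Lemma 3.6.** *There are $M,C$ with the following property. Let $w$ be as in Lemma 3.5, let $a_1>2C_2$ be fixed, and let $x_0$ be within $2n$ columns of the origin. Suppose $w(t_1,\cdot)>a_1$ on $\mathbb B(x_0,Ma_1^{-1/2})$. Then $w\ge A$ within $n/\sqrt\ell$ columns of $x_0$, for*
$$t_1+C/a_1+C/\sqrt\ell\le t\le\tau''.$$

*Proof.* Choose a smooth nonincreasing $\chi$ with bounded derivatives, such that $\chi=1$ on $(-\infty,0]$ and $\chi(1)=-\frac12$. We also require $\chi''\ge1$ at the points of $[0,1]$ where $\chi\le\frac12$. For large $m$,
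$$m^{-2}\chi''+c\chi_+^2\ge m^{-2}\quad\text{on }(-\infty,1].$$
Consider
$$
\underline w=a(t)\chi(s),\qquad s=\frac{\sqrt{a(t)}}m\big(|x-x_0|-R(t)\big),\qquad a\le A,\quad R\sqrt a\ge m^2 .
$$

The radial curvature term in $\Delta\underline w$ is $O(a^2m^{-3})$. The third derivatives of $\underline w$ are $O(a^{5/2}m^{-3})$. Since $a\le Cn$, Taylor's formula gives
$$|\mathcal L_n\underline w-\Delta\underline w|\le Cn^{-1/2}a^{5/2}m^{-3}\le Ca^2m^{-3}.$$
Fix $m$ large. On $\{s\le1\}$ we then have
$$
\mathcal L_n\underline w+c\underline w_+^2\ge\frac{a^2}{2m^2},\qquad\partial_t\underline w\le C\big(|\dot a|+a^{3/2}|\dot R|\big).
$$
So $\underline w$ is a strict subsolution there if $0\le\dot a\le\eta a^2$ and $0\le\dot R\le\eta\sqrt a$, for a small fixed $\eta$.

Take $M=m^2+m$, $a(t_1)=a_1$ and $R(t_1)=m^2a_1^{-1/2}$. First increase $a$ at the maximal rate until it equals $A$. This takes time at most $1/(\eta a_1)$. Next increase $R$ at speed $\eta\sqrt A\ge c\sqrt n$ until $R=\varsigma n/\sqrt\ell$. This takes time at most $C/\sqrt\ell$. Then hold both fixed.

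Initially $w>\underline w$. Where $s\ge1$, we always have $\underline w\le-a/2<w$. A first contact would therefore occur at one of the finitely many grid points with $s<1$, all of which lie in $\mathcal R$. Since $\underline w\le A$, we would have $\hat w\ge\underline w$ everywhere at that time. Then (3.7) gives $\partial_tw>\partial_t\underline w$ from the left at the contact point, which is impossible. ∎

*Proof of Theorem 1.1(ii) for $d\le2$.* Take $c,C_1,C_2$ from Lemma 3.5, then $M$ from Lemma 3.6, and then $t_M$ from Lemma 2.1. None of these depends on $K$. For large $K$, Proposition 3.4 gives, near each column $|j|\le n$, a ball $\mathbb B(x_0,r_0K^{-1/2})$ on which $w(t_K,\cdot)\ge K/2$.

Form the grid version of the function in Lemma 2.1, started at $(t_K,x_0)$:
$$u_1=P_t\big(\tfrac K2\mathbf 1_{\mathbb B(x_0,r_0K^{-1/2})}\big)-C_2,\qquad\underline w=u_1+c\,\mathcal I_n[\mathbf 1_{\mathcal R}(u_1)_+^2].$$
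For large $n$ it stays below $A$, so it is a subsolution of (3.7). By (3.1), at time $t_M/K$ it converges locally uniformly about $x_0$ to its continuum counterpart. Hence the hypothesis of Lemma 3.6 holds with $t_1=t_K+t_M/K$ and $a_1=M^2K/t_M$.

Since $Cn/\ell\ll n/\sqrt\ell$, we conclude that $w\ge A$ at all columns $|j|\le n$ from time $\tau_*+C/K+o(1)$ until $\tau''$. Choose $K$ so that $\tau_*+C/K<\tau'$. Where $w\ge A$, we have $|y|\le r+C_1/(qn)$, and (3.4) gives $|z|\le r+o(1)$. As $r>0$ was arbitrary, (ii) follows. ∎

### 3.5. Three and more dimensions

For $d\ge3$, (1.3) gives $\sigma^2=n\varsigma^d$. Let $X_s$ be the random walk generated by $J*{}-\mathrm{Id}$. The variance of $Z$ is still bounded, and (3.3) becomes
$$
\mathrm{Var}\,Y\to\int_0^\infty\mathbb P(X_{2s}=0)\,ds=c_d,\qquad\mathrm{Var}\,\bar Z\le C(n\rho)^{1-d/2}.
$$
So (3.4) and Lemma 3.1 hold with the same proofs, and $\sup|\bar Z|\to0$ on $\mathcal R$ in probability.

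Let $\beta'=\beta^2+\nu$ with $\beta(0)=v_0$. When $N\le\lceil n\ell\rceil$, Gronwall's inequality applied to (3.6) shows that $\phi_n\to\beta$ uniformly on $[0,\tau]$, for every $\tau<\tau_*$. The coupling in Proposition 3.4 handles larger $N$. This proves (i).

The dimension enters Lemmas 3.5 and 3.6 only through constants and the bound on $\Sigma(k)$. If $\|k\|_2\le1$, then at each time $F=\sigma\mathcal I_nk$ satisfies $\|F\|_\infty\le C$ and $\|F\|_{L^2_x}\le C\sigma$. Thus $\|F^2\|_{L^d_x}\le C\sigma^{2/d}$. Since $\|p^n_t\|_{d/(d-1)}\le Ct^{-1/2}$, we obtain $\Sigma(k)^2\le C\sigma^{2/d}\le C/\ell$, as required.

At the time when $\beta=K$, we have $w>K/2$ at all columns $|j|\le2n$, w.h.p. Lemma 3.6 applies directly at each $|j|\le n$. Taking $K$ large proves (ii) and completes the proof of Theorem 1.1. ∎

## 4. Discussion

We have determined the lifetime of a bump's ghost in a large lattice of noisy rings, throughout the scaling window (1.4). The noise-induced shift anticipated in [15] exists in this setting, and its origin depends on the dimension. For $d\ge3$ it comes from the mean square of local fluctuations, and the inverse square root law survives about the shifted threshold. For $d=1$ it comes from rare droplets. In the plane, the case relevant to a cortical sheet, both effects have order $\epsilon^2|\log\epsilon|$ and they add.

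Enlarging a network beyond its diffusion length need not protect the memory. For a chain started from the critical bump at $\theta=\theta_c$, Theorems 1.1 and 1.2 give
$$T/n\to\kappa_1\big(\min\{\gamma,1\}-\tfrac12\big)^{-2/5}.$$
Longer chains lose the bump sooner, until their length reaches the distance that a front travels in one lifetime.

Several questions remain. The constants $\kappa_d$ are characterized variationally but not evaluated. Below the shifted threshold we prove that $T/n\to\infty$, without a rate. For $d\le2$ the small parameter is $1/\log n$, so convergence may be slow in simulations. Finally, the cosine weights and cosine noise correlations give the exact reduction (1.2), on which (3.8) depends. Extending the results to general lateral inhibitory kernels would require a substitute for that inequality.

## References

1. S. Amari, Dynamics of pattern formation in lateral-inhibition type neural fields, *Biol. Cybern.* 27 (1977).
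2. C. Borell, The Brunn–Minkowski inequality in Gauss space, *Invent. Math.* 30 (1975).
3. P. C. Bressloff and Z. P. Kilpatrick, Nonlinear Langevin equations for wandering patterns in stochastic neural fields, *SIAM J. Appl. Dyn. Syst.* 14 (2015).
4. G. Da Prato and A. Debussche, Strong solutions to the stochastic quantization equations, *Ann. Probab.* 31 (2003).
5. P. Dehghanpour and R. H. Schonmann, A nucleation-and-growth model, *Probab. Theory Related Fields* 107 (1997).
6. W. G. Faris and G. Jona-Lasinio, Large fluctuations for a nonlinear heat equation with noise, *J. Phys. A* 15 (1982).
7. H. Fujita, On the blowing up of solutions of the Cauchy problem for $u_t=\Delta u+u^{1+\alpha}$, *J. Fac. Sci. Univ. Tokyo* 13 (1966).
8. G. Giacomin and M. Merle, Weak noise and non-hyperbolic unstable fixed points: Sharp estimates on transit and exit times, *Bernoulli* 21 (2015).
9. P. Groisman, S. Saglietti and N. Saintier, Metastability for small random perturbations of a PDE with blow-up, arXiv:1501.01724.
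10. M. Hairer and H. Weber, Large deviations for white-noise driven, nonlinear stochastic PDEs in two and three dimensions, arXiv:1404.5863.
11. D. Hathcock and J. P. Sethna, Reaction rates and the noisy saddle-node bifurcation: Renormalization group for barrier crossing, *Phys. Rev. Research* 3 (2021), 013156.
12. K. Hayakawa, On nonexistence of global solutions of some semilinear parabolic differential equations, *Proc. Japan Acad.* 49 (1973).
13. A. Hutt, A. Longtin and L. Schimansky-Geier, Additive noise-induced Turing transitions in spatial systems with application to neural fields and the Swift–Hohenberg equation, *Physica D* 237 (2008).
14. S. Kaplan, On the growth of solutions of quasi-linear parabolic equations, *Comm. Pure Appl. Math.* 16 (1963).
15. Z. P. Kilpatrick, Ghosts of bump attractors in stochastic neural fields: Bottlenecks and extinction, arXiv:1505.06257.
16. Z. P. Kilpatrick and B. Ermentrout, Wandering bumps in stochastic neural fields, *SIAM J. Appl. Dyn. Syst.* 12 (2013).
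17. C. Kuehn and M. G. Riedler, Large deviations for nonlocal stochastic neural fields, *J. Math. Neurosci.* 4 (2014).
18. M. K. Kwong, Uniqueness of positive solutions of $\Delta u-u+u^p=0$ in $\mathbb R^n$, *Arch. Rational Mech. Anal.* 105 (1989).
19. G. F. Lawler and V. Limic, *Random Walk: A Modern Introduction*, Cambridge University Press, 2010.
20. M. Ledoux, Isoperimetry and Gaussian analysis, in Lecture Notes in Math. 1648, Springer, 1996.
21. V. Lequin, G. Biroli and C. Scalliet, Nucleation beyond equilibrium: Fronts control invasion in bistable ecosystems, arXiv:2608.05251.
22. L. E. Payne and D. H. Sattinger, Saddle points and instability of nonlinear hyperbolic equations, *Israel J. Math.* 22 (1975).
23. C. Unger and W. Klein, Nucleation theory near the classical spinodal, *Phys. Rev. B* 29 (1984).
24. A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, *Math. USSR Sb.* 39 (1981).
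25. M. I. Weinstein, Nonlinear Schrödinger equations and sharp interpolation estimates, *Comm. Math. Phys.* 87 (1983).
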